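# LIKELIHOOD INFERENCE FOR THE MODE OF A UNIMODAL DISTRIBUTION OBSERVED WITH ORDINARY SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimator of a unimodal distribution with unknown mode from observations with additive noise. The noise density is known, of bounded variation and ordinary smooth of real order $\beta\ge1$, with regularity conditions on its Fourier transform and its tails. Examples are Laplace noise and gamma noise of shape at least one. The true distribution is assumed to have five moments and, near its mode, a $C^2$ density with negative second derivative. We prove that the estimated mode converges at rate $n^{-1/(2\beta+5)}$, which is locally minimax under this smoothness, and we derive its asymptotic distribution. We also prove that the likelihood ratio statistic for the mode converges to a continuous law that depends only on $\beta$. This gives confidence sets that shrink at the same rate, have asymptotically exact coverage at each such distribution, and require no bandwidth or estimate of a nuisance parameter.

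**1. Introduction.** Suppose we observe $Z_i=X_i+E_i$, $i=1,\dots,n$, where all summands are independent, the $X_i$ have unknown distribution function $F_0$ and the $E_i$ have known density $k$. The observations then have density $g_0=g_{F_0}$, where
$$g_F(z)=\int k(z-x)\,dF(x).\tag{1}$$
Let $\mathcal F_m$ be the class of distribution functions that are convex on $(-\infty,m)$ and concave on $(m,\infty)$, with a jump at the mode $m$ allowed. We assume that $F_0$ belongs to $\mathcal F=\bigcup_m\mathcal F_m$, and we want to locate its mode $m_0$.

One approach is Fourier inversion combined with smoothing [Fan (1991)]. Estimators of the mode of this type were studied by Rachdi and Sabre (2000) and Wieczorek (2010). They need a bandwidth. The multiscale method of Schmidt-Hieber, Munk and Dümbgen (2013) gives confidence statements about modes without a bandwidth, and loses a logarithmic factor in the rate.

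Another approach is to maximize the likelihood under the shape constraint, as in Cordy and Thomas (1997) and Stephens (2017). Jongbloed and van der Meulen (2009) name the recovery of a unimodal distribution under smooth noise as the problem behind their work. They treat a simplified model, in which $F_0$ is concave on $[0,\infty)$, so that the mode is known, and $k$ is decreasing. Their limit theorem concerns a least squares estimator. Deng, Han and Sen (2023) give confidence intervals in that model, and Benjrada, Durot and Lando (2026) study the least concave majorant of a kernel estimator. Local theory for the maximum likelihood estimator (MLE) in deconvolution is known to be difficult even without a shape constraint; see Groeneboom (2013).

Without noise the unimodal MLE does not exist [see Birgé (1997)], and likelihood theory for the mode has been developed under the stronger assumption of log-concavity. The limit law in that setting is due to Balabdaoui, Rufibach and Wellner (2009). Doss and Wellner (2019), following Banerjee and Wellner (2001), show that the likelihood ratio is asymptotically pivotal. The closest result for a convex–concave constraint is that of Feng et al. (2022), who obtain the rate of the least squares inflection point in S-shaped regression up to a logarithmic factor.

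In this paper we show that, in the presence of noise, unimodality suffices for such a theory. Suppose that the Fourier transform of $k$ has modulus asymptotic to $\kappa|\xi|^{-\beta}$ with $\beta\geq1$, that the density $f_0$ of $F_0$ has $f_0''(m_0)<0$, and that the regularity and moment conditions in Assumptions 2.1 and 2.2 hold. Put
$$h_n=\left(\frac{4g_0(m_0)}{n\kappa^2f_0''(m_0)^2}\right)^{1/(2\beta+5)}.\tag{2}$$
Let $\hat m_n$ be a mode of the MLE, and let $D_n(m)$ be twice the log likelihood ratio for the hypothesis $F_0\in\mathcal F_m$. We prove that
$$\left(\frac{\hat m_n-m_0}{h_n},\,D_n(m_0)\right)\xrightarrow{d}(\mathbb M_\beta,\mathbb D_\beta),\tag{3}$$
where the limit depends on $\beta$ alone. The rate is $n^{-1/7}$ for exponential noise and $n^{-1/9}$ for Laplace noise. We know of no earlier rate or limit law for $\hat m_n$ or $D_n$. Our results are pointwise in $F_0$ and do not cover supersmooth noise such as the Gaussian.

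There are two main difficulties. The class $\mathcal F$ is not convex, and for noninteger $\beta$ even the limit problem is nonlocal. We therefore do not work with a characterization in terms of knots. Instead we exchange pieces of two unimodal measures in such a way that both stay unimodal. Combined with a rescaling argument borrowed from elliptic regularity theory [Simon (1997)], this yields the rate. The same lemma shows that the constrained and unconstrained limits differ by a measure of finite energy, which controls the likelihood ratio far from the mode.

Section 2 defines the estimators, and Section 3 proves consistency. Section 4 establishes the local rate, and Section 5 gives a matching lower bound. The limit (3) is derived in Section 6. Technical results are collected in the Appendix.

**2. The estimators: assumptions and existence.** We write $\tilde v$ for the Fourier transform of $v$.

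ASSUMPTION 2.1. The density $k$ has bounded variation and $\tilde k$ has no zeros. For some $\beta\ge1$ and $\kappa>0$,
$$\lim_{|\xi|\to\infty}|\xi|^\beta|\tilde k(\xi)|=\kappa,\qquad|\tilde k^{(j)}(\xi)|\le C_j(1+|\xi|)^{-\beta-j}\quad(j\ge0).\tag{4}$$
This makes $k$ smooth off the origin. We also require, for all $\eta>0$ and $j\ge1$,
$$|k^{(j)}(z)|\le C_{j,\eta}\int_{z-\eta}^{z+\eta}k(y)\,dy\qquad(|z|\ge\eta).\tag{5}$$

Examples are the exponential and half-normal densities ($\beta=1$), the Laplace density ($\beta=2$), gamma densities of shape $\beta\ge1$, and the densities with $\tilde k(\xi)=(1+\xi^2)^{-\beta/2}$, $\beta>1$.

ASSUMPTION 2.2. The distribution $F_0\in\mathcal F_{m_0}$ has a finite fifth moment. In a neighborhood of $m_0$ it has a twice continuously differentiable density $f_0$, and $\lambda:=-f_0''(m_0)/2>0$.

Condition (4) says that convolution with $k$ is a pseudodifferential operator of order $-\beta$, a point of view also taken by Schmidt-Hieber, Munk and Dümbgen (2013). A symbol $p$ has order $\mu$ if $|\partial_x^i\partial_\xi^jp|\le C_{ij}(1+|\xi|)^{\mu-j}$ for all $i,j$. We use three facts from Stein (1993), Chapter VI, in which the constants depend on finitely many $C_{ij}$.

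- An operator of order $\mu$ is bounded from the Sobolev space $H^s$ to $H^{s-\mu}$.
- The symbol of a composition is the product of the symbols, up to a term of one order less.
- The kernel $K$ is smooth off the diagonal and decreases rapidly in $|x-y|$, together with its derivatives. Moreover,
$$|\partial_x^i\partial_y^jK(x,y)|\le C|x-y|^{-1-\mu-i-j}\qquad\text{if }1+\mu+j>0.\tag{6}$$

We take $k(0)=\max\{k(0-),k(0+)\}$. After a reflection if necessary, $k$ is right-continuous, so that
$$g_F(z)=\int F(z-y)\,dk(y).\tag{7}$$
In particular, $g_0$ is continuous. By (4), $k$ is not smooth at $0$, so $0$ lies in its support and $g_0(m_0)>0$.

Let $\ell_n(F)=\sum_i\log g_F(Z_i)$. Denote by $\hat F_n$ and $\hat F_{n,m}$ maximizers of $\ell_n$ over $\mathcal F$ and $\mathcal F_m$, and set
$$D_n(m)=2\{\ell_n(\hat F_n)-\ell_n(\hat F_{n,m})\}.$$

THEOREM 2.3. *Under Assumption 2.1, both maximizers exist.*

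PROOF. The unimodal subprobability measures form a vaguely compact set, and so do those with mode $m$. (If the modes escape to infinity, the limit has a monotone integrable density and is zero.) Since $k$ is upper semicontinuous and vanishes at infinity, $\ell_n$ is upper semicontinuous and attains its maximum. The maximum is finite. A maximizer has mass one, since otherwise normalizing it would increase $\ell_n$. □

All results hold for any measurable choice of the maximizers and of a mode $\hat m_n$ of $\hat F_n$. From now on both assumptions are in force. In proofs we take $m_0=0$ and write $h=h_n$.

**3. Consistency of the estimators.** Let $\mathbb G_n$ and $G_0$ be the empirical and true distribution functions of the data, and put $\delta=\delta_n=n^{-3/10}$. A crude global rate is enough for our purposes. The proof uses the likelihood ratio bound of Wong and Shen (1995) at a single level.

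THEOREM 3.1. *There is a constant $C$ such that, with probability tending to one, all $F\in\mathcal F$ with $\ell_n(F)\ge\ell_n(F_0)-n\delta^2$ satisfy*
$$\|g_F-g_0\|_2+\int\frac{|g_F-g_0|}{g_F+g_0}\,d\mathbb G_n\le C\delta.\tag{8}$$

PROOF. With probability tending to one, all observations lie in $I_n=[-n^{1/5},n^{1/5}]$. The convex functions from $[0,1]$ to $[0,1]$ are covered by $\exp(Cs^{-1/2})$ brackets of $L^1$ width $s$ [Gao and Wellner (2017)]. Divide $2I_n$ into cells of length at most $\delta^2$. Use the bracket $[0,1]$ on the cell containing the mode, and convex or concave brackets on either side. This covers the restrictions of $\mathcal F$ to $2I_n$ by $\exp(Cn^{1/10}/\delta)=\exp(Cn\delta^2)$ brackets of width $C\delta^2$. By (7) and the rapid decrease of $k'$, the functions $g_F1_{I_n}$ are covered by equally many nonnegative brackets $[g^-,g^+]$ of width $C\delta^2$.

By Markov's inequality,
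$$P\Big(\prod_i\frac{g^+}{g_0}(Z_i)\ge e^{-n\delta^2}\Big)\le e^{n\delta^2/2}\Big(\int\sqrt{g^+g_0}\Big)^n.$$
Hence, with probability tending to one, the bracket of every $F$ in the statement satisfies $\int\sqrt{g^+g_0}\ge1-C\delta^2$. Since $\int g^+\le1+C\delta^2$, this gives $\|\sqrt{g^+}-\sqrt{g_0}\|_2\le C\delta$. It also gives $\int g^+\ge1-C\delta^2$, whence $\|g_F-g^\pm\|_1\le C\delta^2$. As $k$ is bounded, we obtain $\|g_F-g_0\|_2\le C\delta$ and $\|g^\pm-g_0\|_1\le C\delta$.

On $I_n$, the integrand in (8) is at most the sum of the two functions $|g^\pm-g_0|/(g^\pm+g_0)$. These are bounded by one and have $G_0$-mean at most $C\delta$. Hoeffding's inequality and a union bound over the brackets complete the proof. □

By Assumption 2.1, (8) implies
$$\|dF-dF_0\|_{H^{-\beta}}\le C\delta.$$
So such $F$ converge weakly, hence uniformly, to $F_0$. By (7), $g_F\to g_0$ uniformly as well.

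**4. Local rate of convergence.**

4.1. *Notation.* We regard measures as generalized functions, so that $v(R\,\cdot)$ and $v'$ make sense. We write $|v|$ for the total variation norm and $\|v\|$ for the $H^{-\beta}$ norm:
$$\|v\|^2=\frac1{2\pi}\int|\tilde v|^2(1+\xi^2)^{-\beta}\,d\xi,\qquad\|v\|_B^2=\frac1{2\pi}\int|\tilde v|^2|\xi|^{-2\beta}\,d\xi.$$
We call $\|v\|_B^2$ the energy of $v$. Since $\beta>1/2$, bounded sets of measures on a compact interval are relatively compact in $H^{-\beta}$.

Fix an integer $M>2\beta$ and put $c=1/20$. Let $\chi=\zeta^2$, where $\zeta$ is smooth and $1_{[-1,1]}\le\zeta\le1_{[-2,2]}$. The size of $v$ at scale $R$ is measured by
$$a(v,R)=\|\chi\,v(R\,\cdot)\|,\qquad[v]=\sup_{R\ge1}a(v,R).$$
There is a constant $C_0$ with $a(v,R)\le C_0\,a(v,2R)$.

Let $\mathcal W_L$ be the space of finite signed measures on $[-L,L]$ whose moments of order $0,\dots,M-1$ vanish, and let $\mathcal W=\bigcup_{L\geq1}\mathcal W_L$. Each $w\in\mathcal W_L$ is the $M$th derivative of a function $w^\flat$ supported in $[-L,L]$, with $\|w^\flat\|_2\le C_L\|w\|$. Let $\Gamma$ be the Fourier multiplier $|\xi|^{-2\beta}$. Then
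$$|\tilde w(\xi)|\le C_L\|w\||\xi|^M,\qquad\|w\|_B+\|\Gamma w\|_{H^\beta}\le C_L\|w\|.\tag{9}$$
Off the origin, the kernel of $\xi^M|\xi|^{-2\beta}$ is smooth and homogeneous of degree $2\beta-1-M$. Therefore
$$|(\Gamma w)^{(i)}(t)|\le C_{L,i}\|w\|\,|t|^{2\beta-1-M-i}\qquad(|t|\ge2L).\tag{10}$$
These bounds do not require $w$ to be a measure.

For $[v]<\infty$ we define $B(v,w)=\lim_{K\to\infty}\langle\chi(\cdot/K)v,\Gamma w\rangle$. By (10), the dyadic shell $|t|\asymp R$ contributes $O(R^{2\beta-M}[v]\|w\|)$. So the limit exists, and
$$|B(v,w)-\langle\chi(\cdot/K)v,\Gamma w\rangle|\le C_LK^{2\beta-M}[v]\|w\|\qquad(K\ge4L).\tag{11}$$
It follows that $B(v_j,w_j)\to B(v,w)$ if $v_j\to v$ as generalized functions, $[v_j]$ is bounded, and $\|w_j-w\|\to0$ within some $\mathcal W_L$. We also have $B(w,w)=\|w\|_B^2$ and
$$B(v(\cdot/R),w(\cdot/R))=R^{2\beta+1}B(v,w).$$

4.2. *Exchanges.* Let $\mathcal U_m$ be the convex set of signed Radon measures that consist of a nonnegative atom at $m$ and a density that is nondecreasing to the left of $m$ and nonincreasing to the right. Put $\mathcal U=\bigcup_m\mathcal U_m$ and $q_*(t)=-t^2$.

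Let $q^0\in\mathcal U_{m^0}$ and $q^1\in\mathcal U_{m^1}$. We call $w\in\mathcal W$ an *exchange that keeps the modes* if $q^0+w\in\mathcal U_{m^0}$ and $q^1-w\in\mathcal U_{m^1}$. It *swaps the modes* if $q^0+w\in\mathcal U_{m^1}$ and $q^1-w\in\mathcal U_{m^0}$.

LEMMA 4.1. *There is an $\varepsilon_0>0$ with the following property. If $a(q^i-q_*,2)\le\varepsilon_0$ for $i=0,1$, then $|m^i|<1/2$, and there is a linear operator $T$, depending only on $q^0$, such that:*

(i) *$T(q^1-q^0)$ is an exchange that swaps the modes.*

(ii) *$Tv$ is supported in $[-2,2]$ and has $M$ vanishing moments, $Tv-v$ is constant on $(-1,1)$, and $Tw=w$ for $w\in\mathcal W_1$.*

(iii) *$\|Tv-\chi v\|\le C\|\chi(\cdot/2)v\|_{H^{-\beta-1}}$, and hence $\|Tv\|\le Ca(v,2)$. For measures, $|Tv|\le C|v1_{[-2,2]}|$.*

PROOF. Testing $(q^i)'$ against nonnegative bumps in $\pm(1/4,1/2)$ locates the modes. Fix a smooth $\psi\ge0$, not identically zero, supported in $\{t>0:1/4<\chi(t)<3/4\}$. Define $Tv$ as the compactly supported primitive of
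$$(Tv)'=\chi v'-p\,\psi\,(q^0)',\tag{12}$$
where $p$ is the polynomial of degree at most $M$ that makes the moments of order $0,\dots,M$ of (12) vanish. The matrix of this linear system is within $O(\varepsilon_0)$ of the definite matrix $(-2\int t^{i+j+1}\psi)_{i,j}$. So $p$ exists, and its coefficients are bounded by $C\max_{i\le M}|\langle v,(\chi t^i)'\rangle|$.

Part (ii) is now immediate. Part (iii) follows from $(Tv-\chi v)'=-\chi'v-p\psi(q^0)'$, since $\psi(q^0)'$ is a negative measure of bounded mass.

For $w=T(q^1-q^0)$ and small $\varepsilon_0$ we have $|p\psi|\le1/4$, and
$$\begin{aligned}(q^0+w)'&=(1-\chi-p\psi)(q^0)'+\chi\,(q^1)',\\(q^1-w)'&=(\chi+p\psi)(q^0)'+(1-\chi)(q^1)'.\end{aligned}\tag{13}$$
All coefficients are nonnegative. On $(-1,1)$ the two measures have been interchanged, up to a constant. This proves (i). □

If $a(q^i-q_*,2R)\le\varepsilon_0R^2$, we can apply the lemma to $R^{-2}q^i(R\,\cdot)$ and scale back. We denote the resulting operator by $T_R$. If $T_{R_0}$ is also defined and $R\ge2R_0$, the computation (13) shows that $(T_R-T_{R_0})(q^1-q^0)$ keeps the modes.

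The next lemma is the main tool of the paper.

LEMMA 4.2. *Let $q^0_j,q^1_j\in\mathcal U$ satisfy $a(q^i_j-q_*,R)\to0$ for every $R$. Let $\varepsilon_j\to0$ be positive, and suppose that $v_j=(q^1_j-q^0_j)/\varepsilon_j$ satisfies $a(v_j,R)\le2R^{-c}$ for $R\ge1$.*

*Call a sequence $y_j$ admissible if it lies in some $\mathcal W_L$ and $\|y_j\|+\varepsilon_j|y_j|$ is bounded. Then $Tv_j$ is admissible. Assume that*
$$\limsup_j\{B(v_j,y_j)-\tfrac12B(y_j,y_j)\}\le0\tag{14}$$
*holds for $y_j=Tv_j$, and for every admissible sequence such that $\varepsilon_jy_j$ is eventually an exchange that keeps the modes. Then $a(v_j,1)\to0$.*

PROOF. On an interval, a unimodal density is bounded below by the smaller of two weighted averages, one on each side of the interval. So on each compact set $q^i_j+C$ is a positive measure of bounded mass, and $Tv_j$ is admissible by Lemma 4.1(iii). Moreover, the modes tend to $0$, and $(q^i_j)'\to-2t$ vaguely on $\mathbb R\setminus\{0\}$.

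We first show that every weak limit point $v$ of $v_j$ in $H^{-\beta}_{\rm loc}$ is zero. Let $y\in\mathcal W$ be smooth and constant near $0$. Write $y'=-2t\varphi$, with positive and negative parts $\varphi_\pm$ of $\varphi$, and define $y_j\in\mathcal W$ by
$$y_j'=(\varphi_++\psi)(q^1_j)'-(\varphi_-+\psi+p_j\psi)(q^0_j)'.$$
Here $p_j$ corrects the moments as in (12). Since the moments of $y'$ up to order $M$ vanish, $p_j\to0$. Hence $y_j\to y$ in $L^1$.

For large $j$, the derivatives of $q^0_j+\varepsilon_jy_j$ and $q^1_j-\varepsilon_jy_j$ are nonnegative combinations of $(q^0_j)'$ and $(q^1_j)'$, and they are unchanged near $0$. So $\varepsilon_jy_j$ keeps the modes, and (14) gives $B(v,y)\le\frac12B(y,y)$. Because $y$ ranges over a linear space, $B(v,y)=0$. By approximation in $L^2$, this holds for all smooth $y\in\mathcal W$.

Thus $\langle v,\Gamma\phi^{(M)}\rangle=0$ for $\phi\in C_c^\infty$. This extends to Schwartz functions $\phi$, for which the decay (10) holds with a Schwartz seminorm as the constant. Every function whose Fourier transform is in $C_c^\infty(\mathbb R\setminus\{0\})$ has the form $\Gamma\phi^{(M)}$. So $\tilde v$ is supported at $0$, and $v$ is a polynomial. Since $a(v,R)\le2R^{-c}$, we conclude that $v=0$.

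It remains to make the convergence strong. Let $y_j=Tv_j$. By Lemma 4.1(iii) and Rellich's theorem, $\|y_j-\chi v_j\|\to0$. Let $\Gamma_0$ be the multiplier $(1+\xi^2)^{-\beta}$. Then $(\Gamma-\Gamma_0)y_j\to0$ in $H^\beta$, because the multipliers differ by $O(|\xi|^{-2\beta-2})$ at infinity and $\tilde y_j(\xi)/\xi^M\to0$ boundedly. With $V_j=\chi(\cdot/K)v_j$, (11) gives
$$B(v_j,y_j)-\tfrac12B(y_j,y_j)=\langle V_j,(1-\tfrac12\chi)\Gamma_0\chi V_j\rangle+o(1)+O(K^{2\beta-M}).$$

Put $\nu=\zeta(1-\chi/2)^{1/2}$. The operator $(1-\frac12\chi)\Gamma_0\chi-\nu\Gamma_0\nu$ has order $-2\beta-1$, so by Rellich's theorem the first term on the right is $\|\nu v_j\|^2+o(1)$. Using (14) and letting $K\to\infty$, we get $\|\nu v_j\|\to0$. Since $\chi$ is a smooth multiple of $\nu$, the result follows. □

4.3. *The likelihood near the mode.* For a continuous function $x$, write $x(w)=\int x\,dw$. Choose smooth functions $\phi_0,\dots,\phi_{M-1}$ supported in $[-1,1]$ with $\int t^i\phi_j=1_{\{i=j\}}$ for $i,j<M$. Let $\pi_t\in\mathcal W$ be the unit mass at $t$ minus $\sum_jt^j\phi_j$, and let $\mathbb X$ be the centered Gaussian process with covariance $B(\pi_s,\pi_t)$. Then
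$$E\,\mathbb X(w)\mathbb X(y)=B(w,y)\qquad(w,y\in\mathcal W).$$
By Kolmogorov's criterion, the paths of $\mathbb X$ are locally $C^\gamma$ for all $\gamma<\beta-1/2$. For integer $\beta$, the process is $(\beta-1)$-fold integrated two-sided Brownian motion, up to a polynomial.

The following expansion is proved in the Appendix.

LEMMA 4.3. *On a suitable probability space there are random variables $H_n=O_P(1)$, and continuous processes $\mathbb X_n$ converging in distribution to $\mathbb X$ in $C(\mathbb R)$, such that the following holds along every sequence of outcomes on which $H_n$ is bounded.*

*Let $F_n\in\mathcal F$ satisfy $\ell_n(F_n)\ge\ell_n(F_0)-O(1)$, and put $u_n=dF_n-dF_0$. Let $r=r_n\to0$ and $\varepsilon=\varepsilon_n\le1$ satisfy*
$$R:=r/h\ge1,\qquad S:=\varepsilon R^{2+c}\ge1.$$
*Suppose that $[v_n]$ is bounded, where $v_n=u_n(r\,\cdot)/(\lambda r^2\varepsilon)$. Let $y_n\in\mathcal W_L$ with $\|y_n\|+\varepsilon|y_n|$ bounded, and let $F_n^+$ be obtained by adding $\lambda r^2\varepsilon\,y_n(\cdot/r)$ to $dF_n$. Then, with $N=\varepsilon^2R^{2\beta+5}=S^2R^{2\beta+1-2c}$,*
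$$\ell_n(F_n^+)-\ell_n(F_n)=N\{\Xi_n-B(v_n,y_n)-\tfrac12B(y_n,y_n)+o(1)\},\tag{15}$$
*where $\Xi_n=O(1/S)$. If $r=h$ and $\varepsilon=1$, then $N=1$ and we can take $\Xi_n=\mathbb X_n(y_n)$.*

If $dF_n^+\in\mathcal U_m$, then $F_n^+\in\mathcal F_m$. Indeed, its mass is one, and it is nonnegative because its tails are those of $F_n$.

THEOREM 4.4. *Consider a sequence of outcomes on which $H_n$ is bounded. Let $F_n\in\mathcal F_{m_n}$ satisfy*
$$\ell_n(F_n)\ge\sup\{\ell_n(F):F\in\mathcal F_{m_n}\cup\mathcal F_0\}-O(1),$$
*and put $u_n=dF_n-dF_0$ and $v_n=u_n(h\,\cdot)/(\lambda h^2)$. Then*
$$\sup_{R\ge1}R^ca(v_n,R)=O(1),\qquad m_n=O(h).$$

PROOF. By Theorem 3.1 and scaling,
$$a(u_n,r)\le C\delta\max(r^{-1/2},r^{-\beta-1/2}).\tag{16}$$
So $s_n(\rho)=\sup_{R\ge\rho}R^ca(v_n,R)$ is finite. It satisfies $s_n(\rho)\le C_0s_n(2\rho)$.

Suppose that $s_n(1)\to\infty$ along a subsequence. Let $\rho_n\geq1$ be the smallest power of two with $s_n(\rho_n)\le\rho_n$. Then $\rho_n\to\infty$ and $s_n(\rho_n)\ge\rho_n/(2C_0)$. Choose $R_n\ge\rho_n$ such that
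$$S_n:=R_n^ca(v_n,R_n)\ge s_n(\rho_n)/2.$$
Then $S_n\to\infty$, while $\varepsilon_n:=a(v_n,R_n)/R_n^2\le1/\rho_n\to0$. Since $\delta h^{-2-c}\to0$, (16) forces $r_n:=hR_n\to0$.

We apply Lemma 4.2 to the measures obtained from $dF_0$ and $dF_n$ by the map $\mu\mapsto(\mu(r_n\,\cdot)-f_0(0))/(\lambda r_n^2)$. Their difference, divided by $\varepsilon_n$, is $\bar v_n=v_n(R_n\,\cdot)/a(v_n,R_n)$. It satisfies $a(\bar v_n,R)\le2R^{-c}$ for $R\ge1$, and both measures converge to $q_*$.

Subtracting from $dF_n$ any of the rescaled exchanges in Lemma 4.2 gives a member of $\mathcal F_{m_n}\cup\mathcal F_0$. This raises $\ell_n$ by at most $O(1)$. Since $N\to\infty$ and $\Xi_n\to0$, (15) applied to $-y_n$ yields (14). Hence $a(\bar v_n,1)\to0$, which contradicts $a(\bar v_n,1)=1$.

The bound on $m_n$ now follows from Lemma 4.1, applied at a large fixed multiple of the scale $h$. □

**5. Asymptotic lower bound on local minimax risk.** The next bound shows that $h_n$ is the right scale, both in $n$ and in its dependence on $k$ and $F_0$.

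THEOREM 5.1. *Under Assumptions 2.1 and 2.2 there are a constant $c_\beta>0$, depending only on $\beta$, and, for large $n$, unimodal distributions $F_{1,n}$ with unique modes such that*
$$\liminf_{n\to\infty}\ \inf_{t_n}\ \max_{F\in\{F_0,F_{1,n}\}}P_F\big(|t_n-m(F)|\ge c_\beta h_n\big)\ge\tfrac13.$$
*Here $m(F)$ is the mode and the infimum is over all estimators. The density of $F_{1,n}$ differs from $f_0$ by a smooth function supported in $[m_0-h_n,m_0+h_n]$ whose second derivative is bounded by $\lambda$.*

PROOF. Choose a smooth $y\in\mathcal W_1$ with $y'(0)\ne0$, $\sup|y''|\le1$ and $B(y,y)\le1/5$. Let $f_{1,n}=f_0+\lambda h^2y(\cdot/h)$. For large $n$ we have $-4\lambda\le f_{1,n}''<0$ on $[-h,h]$. So $f_{1,n}$ is a unimodal density, and its mode has absolute value at least $|y'(0)|h/4$.

By (21) and (28) in the Appendix, $n\int(g_{F_{1,n}}-g_0)^2/g_0\to B(y,y)$. The total variation distance between the laws of the two samples is therefore at most $\frac12(e^{1/5}-1)^{1/2}+o(1)<1/3$. The two-point argument gives the result with $c_\beta=|y'(0)|/8$. □

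**6. Asymptotic distribution theory.** For a continuous function $x$, define
$$Q_x(q,w)=x(w)-B(q-q_*,w)-\tfrac12B(w,w).\tag{17}$$
This is the gain in log likelihood, in the limit experiment, when $q$ is replaced by $q+w$. Let $\mathcal C$ be $\mathcal U$ or $\mathcal U_0$. We call $q\in\mathcal C$ a *$\mathcal C$-solution* for $x$ if
$$\sup_{R\ge1}R^ca(q-q_*,R)<\infty$$
and $Q_x(q,w)\le0$ for all $w\in\mathcal W$ with $q+w\in\mathcal C$. For $d=q^1-q^0$ and continuous $\varphi$ we have the identity
$$Q_x(q^0,w)+Q_{x+\varphi}(q^1,-w)=B(d-w,w)-\varphi(w).\tag{18}$$

THEOREM 6.1. (i) *Let $\beta\ge1$. Almost surely, $\mathbb X$ has exactly one $\mathcal U$-solution $q^1$ and exactly one $\mathcal U_0$-solution $q^0$. The mode $\mathbb M_\beta$ of $q^1$ is almost surely unique and nonzero. The random variable*
$$\mathbb D_\beta=2\sup\{Q_{\mathbb X}(q^0,w):w\in\mathcal W,\ q^0+w\in\mathcal U\}\tag{19}$$
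*is finite and has a continuous distribution function.*

(ii) *Under Assumptions 2.1 and 2.2, with $h_n$ as in* (2),
$$\big(h_n^{-1}(\hat m_n-m_0),\,D_n(m_0)\big)\xrightarrow{d}(\mathbb M_\beta,\mathbb D_\beta).$$

PROOF. The assumptions can be met for every $\beta\ge1$, so we prove both parts together. Every subsequence has a further subsequence along which $(\mathbb X_n,H_n)$ converges in distribution. By Skorokhod's theorem, with the samples drawn from their conditional laws, we may assume that almost surely $H_n=O(1)$ and $\mathbb X_n\to\mathbb X$ locally uniformly. Fix such an outcome and write $Q=Q_{\mathbb X}$.

Let $q^1_n$ and $q^0_n$ be the images of $d\hat F_n$ and $d\hat F_{n,0}$ under the map $\mu\mapsto(\mu(h\,\cdot)-f_0(0))/(\lambda h^2)$. By Theorem 4.4, they are bounded in $H^{-\beta}_{\rm loc}$ and have bounded modes. As in the proof of Lemma 4.2, their total variation is locally bounded. Along a further subsequence, therefore, $q^i_n\to q^i$ vaguely and in $H^{-\beta}_{\rm loc}$, and $\hat m_n/h$ converges to a mode of $q^1$. We have $q^0\in\mathcal U_0$, and both limits satisfy the decay condition required of a solution.

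Let $w\in\mathcal W$ with $q^i+w\in\mathcal U_m$. For a large fixed $R$, form $T_R$ from $q^i_n$ and put
$$w_n=T_R(q^i+w-q^i_n)=w+T_R(q^i-q^i_n).$$
By Lemma 4.1, $q^i_n+w_n\in\mathcal U_m$, $\|w_n-w\|\to0$, and $|w_n|$ is bounded. By (15), the corresponding change in log likelihood converges to $Q(q^i,w)$. This shows that $q^1$ is a $\mathcal U$-solution, that $q^0$ is a $\mathcal U_0$-solution, and that
$$\liminf_nD_n(0)\ge\mathbb D_\beta.$$

For the reverse inequality, let $d=q^1-q^0$ and take $w_n=T_R(q^1_n-q^0_n)$, with $T_R$ formed from $q^0_n$. By (12), $w_n\to T_Rd$ in $H^{-\beta}$ with bounded total variation, where the last operator is formed from $q^0$. Since $q^1_n-w_n\in\mathcal U_0$, its likelihood is at most that of $\hat F_{n,0}$. By (15) and (18),
$$\limsup_n\tfrac12D_n(0)\le-Q(q^1,-T_Rd)=Q(q^0,T_Rd)+B(T_Rd-d,T_Rd).$$
The first term on the right is at most $\mathbb D_\beta/2$. The second tends to zero as $R\to\infty$, by Lemma A.1. Hence $D_n(0)\to\mathbb D_\beta<\infty$, and
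$$\mathbb D_\beta=2\lim_{R\to\infty}Q_{\mathbb X}(q^0,T_Rd).\tag{20}$$

By Lemmas A.2 and A.3, the two solutions and the mode of $q^1$ are almost surely unique. So the limits do not depend on the last subsequence, which proves (ii). Lemmas A.3 and A.4 give the remaining claims in (i). □

COROLLARY 6.2. *Let $\alpha\in(0,1)$, choose $d_\alpha$ with $P(\mathbb D_\beta\le d_\alpha)=1-\alpha$, and put $\mathcal I_n=\{m:D_n(m)\le d_\alpha\}$. Under Assumptions 2.1 and 2.2,*
$$P(m_0\in\mathcal I_n)\to1-\alpha,\qquad\sup_{m\in\mathcal I_n}|m-m_0|=O_P(n^{-1/(2\beta+5)}).$$

PROOF. The first statement follows from Theorem 6.1. For the second, note that Theorem 4.4 applies to $\hat F_{n,m_n}$ for every choice of $m_n\in\mathcal I_n$. □

REMARK 6.3. The limit does not involve the phase of $\tilde k$. For example, Laplace noise and gamma noise of shape two have the same critical values. These can be approximated by simulating $D_n(m_0)$ under any convenient pair $(k,F_0)$ that satisfies the assumptions with the given $\beta$.

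## APPENDIX

**Proof of Lemma 4.3.** We omit the index $n$ where possible. Put
$$A=\lambda r^2\varepsilon,\qquad w=Ay(\cdot/r),\qquad W=k*w,\qquad g=g_{F_n},\qquad U=g-g_0.$$
The left side of (15) is $n\int\log(1+W/g)\,d\mathbb G_n$, and $N=n\kappa^2A^2r^{2\beta+1}/g_0(0)$ by (2).

*Step 1: the random bounds.* Choose $\eta>0$ so small that, on a neighborhood of $[-4\eta,4\eta]$, $f_0$ is $C^2$ and positive and $g_0\ge g_0(0)/2$. Let $\theta=\chi(\cdot/(2\eta))$. By consistency and unimodality, the density of $F_n$ is eventually bounded away from zero on $[-2\eta,2\eta]$. So (5) gives, for $j=M,M+1$,
$$|k^{(j)}(z-x)|\le C\min\{g(z),g_0(z)\}\qquad(|z|\ge2\eta,\ |x|\le\eta).\tag{21}$$
The bound by $g_0$ is deterministic. Define
$$V_n(x)=\int(1-\theta(z))\frac{k^{(M)}(z-x)}{g_0(z)}\,d(\mathbb G_n-G_0)(z).$$
Let $\mathbb B_n$ be the Brownian bridges of Komlós, Major and Tusnády (1975), and put $b_r(t)=r^{-1/2}\mathbb B_n(G_0(rt))$. Let $H_n$ be the smallest number for which
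$$\begin{gathered}\sup_{|x|\le\eta}|V_n(x)|\le H_nn^{-1/2},\\\sup|n(\mathbb G_n-G_0)-\sqrt n\,\mathbb B_n\circ G_0|\le H_n\log n,\\|b_h(s)-b_h(t)|\le H_n|s-t|^{2/5}(1+|s|+|t|)^{1/5}\qquad(s,t\in\mathbb R).\end{gathered}\tag{22}$$
Off the event in Theorem 3.1, set $H_n=\infty$.

Then $H_n=O_P(1)$. The first bound follows from Sobolev's inequality, because $V_n$ and $V_n'$ are centered with variance $O(1/n)$. The second is the cited theorem. The third follows from Brownian scaling and Hölder continuity, since $G_0$ is Lipschitz.

*Step 2: bounds on $W$, and the process $\mathbb X_n$.* We have $W(z)=Ar^\beta Y(z/r)$, where $Y=k_r*y$ and $k_r(t)=r^{1-\beta}k(rt)$. By (4), $|\tilde k_r^{(j)}(\xi)|\le C_j|\xi|^{-\beta-j}$, and $|\xi|^\beta|\tilde k_r(\xi)|\to\kappa$ uniformly outside each neighborhood of $0$. By (6) and (9),
$$\begin{gathered}\|Y\|_2\le C\|y\|,\qquad\|Y\|_2^2=\kappa^2B(y,y)+o(1),\\|Y^{(i)}(t)|\le C\|y\|\,|t|^{\beta-1-M-i}\qquad(|t|\ge2L).\end{gathered}\tag{23}$$

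The variation of $Y$ is at most $C|y|$. For $\beta=1$, this holds because $k_r$ has the same variation as $k$. For $\beta>1$, the multipliers $(1-\chi(\xi))\xi\tilde k_r(\xi)$ have negative order, uniformly in $r$, so their kernels are bounded in $L^1$. The low-frequency part of $Y'$ is uniformly bounded by (9), and (23) covers $|t|\geq2L$. In particular, the supremum and the variation of $W$ are $O(r^{\beta+2})$.

For a function $\Psi$ put
$$\mathcal N_0(\Psi)=\int(1+|t|)^{1/5}|\Psi|\,dt,\qquad\mathcal N_1(\Psi)=\int(1+|t|)^{1/5}|d\Psi|,$$
and define $\int\Psi\,db_r$ by parts. Since $b_r=R^{-1/2}b_h(R\,\cdot)$, it satisfies the last bound in (22) with constant $H_nR^{1/10}$. Mollifying $b_r$ at scale $\tau\le1$ gives
$$\Big|\int\Psi\,db_r\Big|\le CH_nR^{1/10}\{\tau^{2/5}\mathcal N_1(\Psi)+\tau^{-3/5}\mathcal N_0(\Psi)\}.\tag{24}$$

For $r=h$ define $\mathbb X_n(y)=\kappa^{-1}g_0(0)^{-1/2}\int Y\,db_h$. By (23) and (24),
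$$|\mathbb X_n(y)|\le C_LH_n(\tau^{2/5}|y|+\tau^{-3/5}\|y\|).$$
So the continuous processes $t\mapsto\mathbb X_n(\pi_t)$ represent these functionals on $\mathcal W$ and are tight in $C(\mathbb R)$. They are centered Gaussian, and by (23) the variance of $\mathbb X_n(y)$ tends to $B(y,y)$. Hence they converge in distribution to $\mathbb X$.

We will use two comparisons:
$$\delta=o(A),\qquad n\delta^2r^{\beta+2}=o(N).\tag{25}$$
The first holds because $A\ge\lambda h^{2+c}$ and $(2+c)/7<3/10$. For the second, the ratio is at most $n^{2/5}r^{\beta+2}(h/r)^{2\beta+1-2c}$. This is monotone in $r\in[h,1]$. At the two endpoints it is $O(n^{2/5-3/7})$ and $O(n^{2/5-29/70})$, and both tend to zero.

*Step 3: observations far from the mode.* Let $\varrho=Ar^{M+1}$, so that $\|w^\flat\|_1\le C\varrho$. For $|z|\ge2\eta$ we have $W=k^{(M)}*w^\flat$, and (21) gives $|W|\le C\varrho\min(g,g_0)$. There,
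$$\log(1+W/g)=W/g_0+O\big(\varrho^2+\varrho|U|/(g+g_0)\big).$$
By (8) and the first bound in (22),
$$n\int(1-\theta)\log(1+W/g)\,d\mathbb G_n=n\int(1-\theta)W+O(n\varrho^2+n\varrho\delta).\tag{26}$$
The remainder is $o(N)$, by (25) and $M>2\beta$.

*Step 4: the mean near the mode.* Let $\Phi=\theta\log(1+W/g)$. Since $U$ and $W$ tend to zero uniformly,
$$\int\Phi\,dG_0=\int\theta W-\int\frac{\theta WU}{g}-\frac{1+o(1)}2\int\frac{\theta W^2}{g_0}.\tag{27}$$
The first term cancels against (26), because $\int W=0$. For the last term, (23) gives
$$n\int\theta W^2/g_0=N\{B(y,y)+o(1)\}.\tag{28}$$

We turn to the middle term. Near $0$, $g_0$ is the sum of $k*(\theta f_0)\in H^{\beta+2}$ and a smooth function. By Taylor expansion there is an $\omega\in C_c^\infty$ with $|\theta/g_0-\omega|\le C|z|^{\beta+1/2}$. So $|\theta/g-\omega|\le C(|U|+|z|^{\beta+1/2})$. By (23), $|t|^{\beta+1/2}Y$ is bounded in $L^2$. Hence (8) and (25) give
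$$n\int|\theta/g-\omega|\,|WU|\le Cn\delta^2r^{\beta+2}+Cn\delta Ar^{2\beta+1}=o(N).$$

Next, $\int\omega WU=A^2r^{2\beta+1}\langle v,P_ry\rangle$, where
$$P_ry=k_r(-\,\cdot)*\{\omega(r\,\cdot)(k_r*y)\}.$$
The operator $P_1$ has order $-2\beta$. Its symbol is $\omega(x)|\tilde k(\xi)|^2$ plus a term of order $-2\beta-1$. The bound (6) is invariant under the rescaling from $P_1$ to $P_r$, so $P_ry$ satisfies (10) uniformly in $r$. The symbol of $P_r$ is $\omega(rt)|\tilde k_r(\xi)|^2+p_r(t,\xi)$, with
$$|\partial_t^i\partial_\xi^jp_r|\le C_{ij}\,r|\xi|^{-2\beta-1-j}.$$
The contribution of $p_r$ to $P_ry$ is $O(r)$ in $H^\beta_{\rm loc}$. At high frequencies this is the Sobolev mapping property, and at low frequencies it follows from (9) and $M>2\beta$. Consequently,
$$P_ry-\kappa^2g_0(0)^{-1}\Gamma y\to0\quad\text{in }H^\beta_{\rm loc}.$$
Truncating $v$ as in (11), we obtain $n\int\omega WU=N\{B(v,y)+o(1)\}$.

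*Step 5: the fluctuation near the mode.* The variation of $g$ is at most that of $k$, so the variation of $\Phi$ is $O(r^{\beta+2})$. Put $\Psi(t)=\Phi(rt)/(Ar^\beta)$. By (22) and (25),
$$n\int\Phi\,d(\mathbb G_n-G_0)=\kappa^{-1}\sqrt{Ng_0(0)}\int\Psi\,db_r+o(N).$$
By Step 2, $\mathcal N_0(\Psi)\le C$ and $\mathcal N_1(\Psi)\le C/\varepsilon$. Take $\tau=\varepsilon$ in (24). The leading term, divided by $N$, is then at most
$$CR^{1/10}\varepsilon^{-3/5}N^{-1/2}=CS^{-8/5}R^{22/25-\beta}\le C/S.$$
If $r=h$ and $\varepsilon=1$, the function $\Psi-Y/g_0(0)$ has $\mathcal N_0\to0$ and $\mathcal N_1$ bounded. By (24), the leading term is then $\mathbb X_n(y)+o(1)$. Adding the contributions of Steps 3–5 gives (15). □

**Comparison and uniqueness of solutions.**

LEMMA A.1. *Let $\varphi\in C_c^\infty$. Let $q^0$ be a solution for $x$ and $q^1$ a solution for $x+\varphi$, each of either type, and put $d=q^1-q^0$. Then $\|d\|_B<\infty$ and $\|T_Rd-d\|_B\to0$ as $R\to\infty$. If both are $\mathcal U$-solutions, then $\varphi(d)\ge0$. If both are $\mathcal U_0$-solutions, then $\varphi(d)\ge\|d\|_B^2$.*

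PROOF. For a $\mathcal U_0$-solution we use the mode $0$. If $w$ keeps the modes, so does $sw$ for $0<s<1$. Applying (18) to $sw$ and letting $s\downarrow0$ gives
$$B(d,w)\le\varphi(w).\tag{29}$$
Note that $|\varphi(w)|\le C\|w\|_B$ for all $w\in\mathcal W$. Taking $w=(T_R-T_{R_0})d$ with a large fixed $R_0$, we get $B(d,T_Rd)\le C+C\|T_Rd\|_B$.

We claim that $a(d,R)=O(R^{-\beta-1/2})$. Otherwise, take $\rho_j\to\infty$ with $\rho_j^{\beta+1/2}a(d,\rho_j)\to\infty$. Choose $R_j\ge\rho_j$ at which $R^ca(d,R)$ is at least half its supremum over $R\ge\rho_j$, and put $A_j=a(d,R_j)$. Then $A_jR_j^{\beta+1/2}\to\infty$.

Apply Lemma 4.2 to $R_j^{-2}q^i(R_j\,\cdot)$, with $\varepsilon_j=A_j/R_j^2$ and $v_j=d(R_j\,\cdot)/A_j$. Dividing the two bounds on $B(d,\cdot)$ by $A_j^2R_j^{2\beta+1}$ gives $\limsup B(v_j,y_j)\le0$ for all the sequences in that lemma. So $a(v_j,1)\to0$. This contradicts $a(v_j,1)=1$ and proves the claim.

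By (9), Lemma 4.1 and scaling,
$$\|T_Rv\|_B\le CR^{\beta+1/2}a(v,2R).$$
So $T_Rd$ is bounded in the Hilbert space $\mathcal H=\{v\in H^{-\beta}:\|v\|_B<\infty\}$. On $(-R,R)$ it differs from $d$ by a constant of order $a(d,2R)\to0$. Hence $d\in\mathcal H$.

For $v\in\mathcal H$ we have $a(v,2R)\le CR^{-\beta-1/2}\|v\|_B$, so the operators $T_R$ are uniformly bounded on $\mathcal H$. The space $\mathcal W$ is dense in $\mathcal H$, as one sees by taking Fourier transforms. Each of its elements is fixed by $T_R$ for large $R$. Therefore $T_Rd\to d$ in $\mathcal H$, where $B$ agrees with the inner product. The last two assertions follow by putting $w=T_Rd$ in (18) and (29), respectively, and letting $R\to\infty$. □

Below, paths are taken modulo polynomials of degree less than $M$. The pairs $(x,q)$ in which $q$ is a solution form a Borel set, since the competitors $w$ range over a $\sigma$-compact set. Their projections are thus universally measurable, and so are the events that follow.

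Every $\varphi\in C_c^\infty$ is a bounded functional on $\mathcal H$. These functionals separate points, so they are dense in the Cameron–Martin space of $\mathbb X$. Fubini's theorem and the Cameron–Martin theorem give the following principle.

(L) *A measurable set of paths that meets every line $\{x+s\varphi:s\in\mathbb R\}$ in a countable set has probability zero.*

Arguments of this kind are familiar for Gaussian maximizers and ground states; compare Kim and Pollard (1990) and Aizenman and Wehr (1990).

LEMMA A.2. *Every path has at most one $\mathcal U_0$-solution. Almost surely, $\mathbb X$ has at most one $\mathcal U$-solution.*

PROOF. The first statement is Lemma A.1 with $\varphi=0$. For the second, let $I(s)$ be the set of values of $\varphi(q)$ over all $\mathcal U$-solutions for $x+s\varphi$. By Lemma A.1, $\sup I(s)\le\inf I(s')$ for $s<s'$. So $I(s)$ contains more than one point for only countably many $s$. Apply (L) to a countable family of $\varphi$ that separates measures. □

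**The mode of the limit and the law of $\mathbb D_\beta$.**

LEMMA A.3. *Almost surely, every $\mathcal U$-solution for $\mathbb X$ has a unique mode, and this mode is not $0$.*

PROOF. Put $\sigma=\beta+1/2$ and $I(t)=-\int_0^t\mathbb X$. We first establish a roughness property.

(R) *Almost surely, there are no rational $t_0$ and function $Z\in C^\gamma$, $\gamma>\sigma$, such that $I+Z$ is nonnegative on a right neighborhood of $t_0$ and all its derivatives of order less than $\sigma$ vanish at $t_0$.*

Here order zero is included. Let $I_0$ be $I$ minus its Taylor polynomial at $t_0$ of degree less than $\sigma$. If such a $Z$ exists, then
$$\inf_{0<t<1}t^{-\sigma}I_0(t_0+t)>-\infty.$$
This event is invariant under smooth shifts of $\mathbb X$. Since these are dense in the Cameron–Martin space, it has probability zero or one.

If the probability were one, symmetry would give $I_0(t_0+t)=O(t^\sigma)$ almost surely as $t\downarrow0$. For a smooth nonzero $w\in\mathcal W$ supported in $(0,1)$, integration by parts would then show that $2^{j\sigma}\mathbb X(w(2^j(\cdot-t_0)))$, $j\ge0$, is bounded. But this is a nondegenerate stationary Gaussian sequence whose correlations tend to zero, so it is almost surely unbounded. This proves (R).

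Now let $q$ be a $\mathcal U$-solution, and put $u=q-q_*$ and $\Lambda(w)=\mathbb X(w)-B(u,w)$. Let $R\geq1$ be the smallest integer with $a(u,2R)\le\varepsilon_0R^2$. For $|t|<R$, let $w_t\in\mathcal W$ have as its derivative the unit mass at $t$ minus $p_t\,\psi(\cdot/R)\,q'$, where $p_t$ corrects the moments as in (12). The coefficients of $p_t$ are polynomials in $t$. Put $J(t)=\Lambda(w_t)$.

The function $\mathbb X(w_t)$ equals $I(t)$ plus a polynomial. In $B(u,w_t)$, the part of $u$ outside a large interval and the low frequencies contribute smooth functions of $t$. Up to a polynomial, the rest is the Fourier transform of a function that is $O((1+|\xi|)^{-2\beta-1})$, because $u$ is a measure. So $J-I\in C^\gamma$ for every $\gamma<2\beta$, and $2\beta>\sigma$.

Small multiples of the correction term, of either sign, preserve unimodality. Optimality of $q$ therefore gives three facts for each mode $m$:

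- $J\le0$ to the left of $m$ and $J\ge0$ to the right, since an upward step may be added on the left and a downward step on the right.
- $J=0$ on the support of $q'$ in $(-R,R)\setminus\{m\}$, since there $q'$ may be locally increased or decreased in size.
- $J'(m)=0$ if $q$ has an atom at $m$, since the atom may be increased or decreased.

If $q$ had two modes, $J$ would vanish between them, contrary to (R).

Suppose the mode is $0$. By (R), some derivative of $J$ of order less than $\sigma$ is nonzero at $0$. So the zeros of $J$ do not accumulate at $0$, and $q$ has constant density on $(-\eta,0)$ and on $(0,\eta)$ for some rational $\eta\in(0,1)$. Because the mode is unique, $q$ must have an atom at $0$. Thus $J(0)=J'(0)=0$. For $\beta\le3/2$ this contradicts (R).

For $\beta>3/2$, the function $J$ is $C^2$, and its change of sign forces $J''(0)=0$. Choose an odd $\varphi\in C_c^\infty(-\eta,\eta)$ with $\varphi'(0)=1$ and $\int_0^\eta\varphi=0$. Suppose that $x$ and $x+s\varphi$ both have solutions of the form just described, with the same $\eta$ and with $J''(0)=0$. Both are $\mathcal U_0$-solutions, and $\varphi$ annihilates their difference. By Lemma A.1 they coincide. The two functions $J$ then differ by $s\int_t^\infty\varphi$, so $s=0$. By (L), this case has probability zero. □

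LEMMA A.4. *The law of $\mathbb D_\beta$ has no atoms.*

PROOF. We work on a Borel set of paths of probability one on which both solutions exist, are unique, and satisfy (20). Let $x$ and $x+\varphi$ be such paths, with solutions $q^i$ and $\bar q^i$ and with values $\mathbb D$ and $\bar{\mathbb D}$ of (19). Put
$$e=\bar q^0-q^0,\qquad e_\rho=T_\rho e,\qquad w=T_R(\bar q^1-\bar q^0),$$
where the operators are formed from $q^0$ and $\bar q^0$, respectively. For $\rho>2R$ we have $q^0+e_\rho+w\in\mathcal U$. Hence
$$\tfrac12\mathbb D\ge Q_x(q^0,e_\rho+w)=Q_x(q^0,e_\rho)+Q_{x+\varphi}(\bar q^0,w)-\varphi(w)+B(e-e_\rho,w).$$
By (18), the optimality of $\bar q^0$ and Lemma A.1, $Q_x(q^0,e_\rho)\ge-\varphi(e)+o(1)$ as $\rho\to\infty$. Letting first $\rho$ and then $R$ tend to infinity, we obtain
$$\tfrac12(\bar{\mathbb D}-\mathbb D)\le\varphi(\bar q^1)-\varphi(q^0).\tag{30}$$

Fix a number $z$ and a line $x+s\varphi$, and write $q^i_s$ for the solutions along it. Let $\Sigma$ be the set of $s$ at which (19) equals $z$. By (30),
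$$(s'-s)\{\varphi(q^1_{s'})-\varphi(q^0_s)\}\ge0\qquad(s,s'\in\Sigma).$$
The function $s\mapsto\varphi(q^1_s)$ is nondecreasing on $\Sigma$, by Lemma A.1. All but countably many $s\in\Sigma$ are continuity points of this function and two-sided accumulation points of $\Sigma$. At each such point $\varphi(q^1_s)=\varphi(q^0_s)$.

By (L), applied to a countable separating family of $\varphi$, we have $q^1=q^0$ almost surely on $\{\mathbb D_\beta=z\}$. By Lemma A.3, this event has probability zero. □
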